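# Analytic Centers and the Barrier Phase Transition in Riemannian $K$-means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent Riemannian method for $K$-means optimizes a low-rank factor and keeps it positive with a logarithmic barrier. It has been observed to fail abruptly when the barrier weight $\mu$ is too large. We ask what the barrier does on its own: what are its local maximizers, or analytic centers? For search rank $r=K+1$, with $K$ and $n/K$ above an absolute constant, there is exactly one for each labelled partition of the $n$ samples into $K+1$ nonempty clusters. For every $K\ge2$, we compute the sharp value of $\mu$ above which a randomized initial point lies next to an uninformative local maximum. It is an explicit constant $\kappa(K,r)$ times the top eigenvalue of the sample covariance, with $\kappa(K,K+1)\sim K^{-3}$, and it is infinite exactly when $r\ge4K-1$. Traps associated with unbalanced partitions survive until $\mu$ is of order $1/n$. Hence no fixed barrier weight gives a benign landscape at rank $K+1$, even for two well-separated Gaussian clusters.

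## 1 Introduction

The $K$-means problem asks for a partition of $X_1,\dots,X_n\in\mathbb R^d$ into $K\ge2$ groups of least within-group variance. Its semidefinite relaxation [2] recovers a Gaussian mixture exactly, down to the information-theoretic threshold [3]. To make this relaxation scalable, Xu, Hou, Chen and Zhang [1] apply a Riemannian Newton method to

$$
\max_{U\in\mathcal M_+}\ \langle XX^\top,UU^\top\rangle+\mu\sum_{i,j}\log U_{ij}, \tag{1}
$$

where $X=[X_1,\dots,X_n]^\top$, $\mu>0$, and

$$
\mathcal M_+=\{U\in\mathbb R^{n\times r}: U>0,\ UU^\top\mathbf 1=\mathbf 1,\ \|U\|_F^2=K\}.
$$

They show that for $r=K$ the nonnegative feasible points are isolated, one for each partition. For $r>K$ they construct a strictly feasible initial point, and they recommend $r=K+1$. Their global guarantee assumes *benign nonconvexity*: in the exact recovery regime, all approximate second-order critical points of (1) lie near a global optimum.

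They also report a phenomenon that their theory does not cover. Once $\mu$ passes a critical value, the algorithm stagnates within a few iterations and returns a meaningless clustering. Increasing $r$ can cure this.

In a convex interior-point method a large barrier weight is harmless. It pulls the iterate to the unique analytic center, where the central path begins. This suggests the question we study.

> *What are the analytic centers of $\mathcal M_+$, meaning the local maximizers of $\sum_{i,j}\log U_{ij}$, and for which $\mu$ do they survive the addition of the data?*

### 1.1 Contributions: One analytic center per partition

Our first contribution is a *complete classification* at $r=K+1$, for large $K$ (Theorem 1). The analytic centers are in bijection with the labelled partitions into $K+1$ clusters. So are the second-order critical points of (1), for every data set of diameter $\Delta$, once $\mu\gtrsim\Delta^2/K$. The extra column makes the feasible set connected, but the barrier restores the combinatorial problem with one more cluster.

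Our second contribution is the *exact location of a phase transition*, for all $K\ge2$ and $r>K$ (Theorem 2). The initial point of [1] is itself an analytic center precisely when $r\le4K-2$. With its rows in random order, it remains next to a local maximum if $\mu$ exceeds an explicit threshold. Below the threshold there is no second-order critical point nearby.

Our third contribution shows that *lowering $\mu$ below this threshold leaves other traps* (Theorem 3). On every data set, uninformative local maxima persist down to $\mu\asymp\Delta^2/n$.

### 1.2 Related work

The guarantees for the barrier-free version of (1) concern local convergence [4] and descent for a fixed dual variable [5]. The evidence in [1] for benign nonconvexity and for the phase transition is numerical. We know of no earlier description of the critical points of the barrier.

Zhang [6] constructs spurious local minima for nonnegative low-rank recovery, on the boundary of the orthant. Qian, Zhang and Chen [7] describe the local minima of classical $K$-means, which merge and split true clusters. Lederman et al. [8] show that almost every partition is a fixed point of Lloyd's algorithm when the dimension and noise are high. The local maxima found here are interior points, and they occur even for noiseless data on a line.

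The closest precedent for Theorem 2 is deterministic annealing. Rose, Gurewitz and Fox [9] found a critical temperature proportional to the top covariance eigenvalue; see also [10]. We use their idea of testing an uninformative state along the first principal component. In their setting that state is the uniform assignment. Here the trace constraint excludes it, and exponentially many states take its place.

On manifolds, geodesically convex self-concordant barriers have at most one analytic center [12], while the nonconvex theory concerns convergence to stationary points [13]. The change of variables in Lemma 1 is the doubly stochastic decomposition of Yang and Oja [11].

## 2 Background

### 2.1 The feasible set as soft assignments

Translating the data changes (1) by a constant, so we assume $\sum_iX_i=0$. Let $\Delta$ be the diameter of the data, and let $\lambda$ be the largest eigenvalue of $\Sigma=X^\top X/n$. We write $\mathrm E$ for the average over the row index $i$, which we often omit.

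Let $\mathcal P$ be the set of positive $n\times r$ matrices $P=(p_{ij})$ with unit row sums. Define

$$
\pi_j=\mathrm E p_j,\qquad t_j=\frac{\mathrm E p_j^2}{\pi_j},\qquad c_j=\frac{\mathrm E[p_jX]}{\pi_j},
$$

$$
T=\sum_jt_j,\qquad F=\sum_j\pi_j\|c_j\|^2,\qquad B=\sum_j\Big(\mathrm E\log p_j-\tfrac12\log\pi_j\Big).
$$

Thus $F$ is the variance explained by the soft clustering $P$. Each $t_j$ is convex in $P$, and $\pi_j\le t_j<\min\{1,n\pi_j\}$.

**Lemma 1.** *The map $U_{ij}=p_{ij}/\sqrt{n\pi_j}$ is a diffeomorphism from $\{P\in\mathcal P:T=K\}$ onto $\mathcal M_+$. The objective in (1) equals $n(F+\mu B)$ plus a constant.*

**Lemma 2.** *If $r=K+1<n$, then $\mathcal M_+$ is connected.*

A *labelling* is a map $\sigma:[n]\to[r]$. We say that $U$ *rounds to* $\sigma$ if $U_{i\sigma(i)}$ is the strictly largest entry of row $i$, for every $i$.

### 2.2 Critical points

We use the Lagrangian $L=F/\mu+B+\nu T$ on $\mathcal P$. A *direction* is a matrix $\dot P$ with zero row sums. The first derivative of $L$ is $\mathrm E\sum_jg_j\dot p_j$, where

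$$
g_{ij}=\frac1{p_{ij}}+\frac{2\nu p_{ij}}{\pi_j}-\gamma_j-h_{ij},\qquad
\gamma_j=\frac{\nu t_j+1/2}{\pi_j},\qquad h_{ij}=\frac{\|X_i-c_j\|^2}{\mu}. \tag{2}
$$

Note that $0\le h_{ij}\le h:=\Delta^2/\mu$. Put $u_{ij}=\dot p_{ij}/p_{ij}$ and $\bar u_j=\mathrm E\dot p_j/\pi_j$. The negative of the second derivative is

$$
Q=\sum_j\Big\{\mathrm Eu_j^2-\frac{\bar u_j^2}2-\frac{2\nu}{\pi_j}\mathrm E\big[p_j^2(u_j-\bar u_j)^2\big]-\frac2{\mu\pi_j}\big\|\mathrm E[\dot p_j(X-c_j)]\big\|^2\Big\}. \tag{3}
$$

A feasible $P$ is *critical* if, for some $\nu$, each row of $(g_{ij})$ is constant. It is *second-order critical* if moreover $Q\ge0$ on all directions with $\dot T=0$. It is a *nondegenerate local maximum* if $Q>0$ on all such nonzero directions.

## 3 Analytic centers and the phase transition

### 3.1 Classification at rank $K+1$

**Theorem 1** (One center per partition). *There is an absolute constant $C$ with the following property. Let $r=K+1$, and suppose that*

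$$
K\ge C,\qquad n\ge CK,\qquad \mu\ge C\Delta^2/K.
$$

*Then rounding is a bijection from the second-order critical points of (1) onto the surjections $\sigma:[n]\to[K+1]$. All these points are nondegenerate local maxima.*

Taking $X=0$ shows that $\mathcal M_+$ has exactly $(K+1)!\left\{{n\atop K+1}\right\}$ analytic centers, where the braces denote a Stirling number of the second kind. Under the hypotheses of the theorem, second-order criticality says nothing about the data: the same partitions occur for every $X$.

The proof also locates the centers. If $w_j$ is the fraction of samples with label $j$, then as $K\to\infty$,

$$
p_{ij}=\frac{1+o(1)}{K}\cdot\frac{w_jw_{\sigma(i)}}{w_j+w_{\sigma(i)}}\qquad(j\ne\sigma(i)). \tag{4}
$$

The main difficulty is to exclude every other second-order critical point, including those with a vanishing column or a single undecided row. We first show that the trace multiplier $\nu$ is at least of order $K$. We then perturb one row and restore the trace by slightly sharpening or softening all the others. This forces the row to commit to one label.

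### 3.2 The critical barrier weight

Now let $r>K\ge2$ be arbitrary, with $r$ dividing $n$. Set

$$
\delta=\sqrt{\frac{K-1}{r-1}},\qquad y=\frac{1-\delta}r,\qquad x=y+\delta.
$$

A labelling $\sigma$ is *balanced* if it uses each label $n/r$ times. For such a $\sigma$, let $P^\sigma$ have entries $x$ in the positions $(i,\sigma(i))$ and $y$ elsewhere. Then $T=1+(r-1)\delta^2=K$. The corresponding $U^\sigma$ is the initial point of [1], up to the order of its rows.

Elementary algebra shows that $x>1/2$ if $r\le4K-2$, and $x<1/2$ otherwise. Define

$$
\kappa(K,r)=\frac{2r}{r-1}\cdot\frac{xy^2}{\delta}\Big(r-2+\frac{rx}{2x-1}\Big)\quad\text{if }r\le4K-2, \tag{5}
$$

and $\kappa(K,r)=\infty$ otherwise.

Let $\bar X_k$ and $\Sigma_k$ be the averages of $X_i$ and $X_iX_i^\top$ over the class $\sigma^{-1}(k)$. We measure the dependence between $\sigma$ and the data by

$$
\eta^2=\sum_k\big(\|\bar X_k\|^2/\lambda+\|\Sigma_k-\Sigma\|_F^2/\lambda^2\big).
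$$

**Theorem 2** (Sharp threshold). *Fix $r>K\ge2$, $M\ge1$ and $\varepsilon\in(0,1)$. There are $c,C>0$, depending only on these parameters, such that the following holds. Suppose that $\lambda>0$, that $\max_i\|X_i\|^2\le M\lambda$, and that $\sigma$ is balanced with $\eta\le c$.*

1. *If $\mu\ge(1+\varepsilon)\kappa\lambda$, then (1) has a nondegenerate local maximum $U$ that rounds to $\sigma$ and satisfies $\|U-U^\sigma\|_F\le C\eta$ and $F\le C\lambda\eta^2$.*
2. *If $\mu\le(1-\varepsilon)\kappa\lambda$, then (1) has no second-order critical point with $\|U-U^\sigma\|_F\le c$.*

*For a uniformly random balanced $\sigma$, the expectation of $\eta^2$ is at most $2r^2M^2/n$.*

Above $\mu_c=\kappa\lambda$, a random start is therefore within $O_{\mathbb P}(n^{-1/2})$ of a local maximum whose labels are the random ones it began with. This is consistent with the rapid stagnation reported in [1]. For $r\ge4K-1$, the second case holds for every $\mu$.

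### 3.3 Traps below the threshold

**Theorem 3** (Unbalanced traps). *Fix $K\ge2$ and $K<r\le2K-1$. There are $c,C>0$, depending only on $K$ and $r$, such that the following holds for every data set. Let $s$ be an integer with*

$$
1\le s\le cn\min\{1,\mu/\Delta^2\},
$$

*and let $\sigma$ use each of the labels $1,\dots,r-1$ exactly $s$ times. Then (1) has a nondegenerate local maximum that rounds to $\sigma$ and has $F\le C\Delta^2s/n$.*

**Corollary 1.** *Fix $K\ge2$, $r=K+1$, $\mu>0$, and distinct $\vartheta_1,\dots,\vartheta_K\in\mathbb R^d$. Draw $n/K$ samples from each $\mathcal N(\sqrt{\log n}\,\vartheta_k,I_d)$, where $Kr$ divides $n$. There is $c>0$ such that, with probability tending to one, (1) has at least $e^{cn/\log n}$ nondegenerate local maxima at Frobenius distance at least $c$ from every global maximum.*

The semidefinite relaxation recovers this mixture exactly when $\min_{j\ne k}\|\vartheta_j-\vartheta_k\|^2>8$ [3]. So at the recommended rank, the benign nonconvexity assumption of [1] fails for every fixed $\mu$.

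## 4 Numerical values

The following are evaluations of (5) for $K=4$; we ran no experiments.

| $r$ | 5 | 6 | 7 | 8 | 10 | 12 | 14 | $\ge15$ |
|---|---|---|---|---|---|---|---|---|
| $\kappa(4,r)$ | 0.016 | 0.042 | 0.067 | 0.091 | 0.144 | 0.240 | 0.700 | $\infty$ |

The growth in $r$ agrees with the observation in [1] that a larger rank helps when $\mu$ is too large.

For $r=K+1$ we have $y\sim1/(2K^2)$, so $\mu_c\sim\lambda/K^3$. As an example, take four unit-variance clusters at the vertices of a simplex with squared edge length $60$. Then $\lambda\approx8.5$, and $\mu_c\approx0.14$ at $r=5$.

**Limitations.** We have not computed the constant in Theorem 1, and we do not know whether the bijection holds for every $K\ge2$. Theorem 2 describes the landscape near the initial point; it does not prove global convergence below $\mu_c$. Theorem 3 says nothing about $\mu\ll\Delta^2/n$.

# Appendices

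## A Proofs of the background lemmas

**Proof of Lemma 1.** The inverse map is $p_{ij}=U_{ij}(U^\top\mathbf 1)_j$, and the formulas follow by substitution. Scaling $P-\mathbf 1\pi^\top$ by a factor $s$ fixes $\pi$ and multiplies both $T-1$ and $F$ by $s^2$. In particular $\nabla T\ne0$ wherever $T>1$, so the level set is a smooth manifold. ∎

**Proof of Lemma 2.** Since $t_j\le n\pi_j$, the function $T$ extends to a continuous convex function on the polytope $\overline{\mathcal P}$. Let $\Omega=\{P\in\overline{\mathcal P}:T>K\}$.

On any line through a point, $T$ is nondecreasing in one of the two directions. Moving within successively smaller faces therefore joins each point of $\Omega$ to a vertex, inside $\Omega$. At a vertex, $T$ is the number of labels used, so the vertices in $\Omega$ are the surjections.

Two surjections that differ in one row span an edge on which $r-T=\sum_j\mathrm E[p_j(1-p_j)]/\pi_j\le1/2$. Such moves connect all surjections. Indeed, choose one representative row per label. The other rows can be relabelled freely, so any of them can replace a representative. Since $n>r$, this reaches every ordered choice of representatives.

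Thus $\Omega$ is path connected. Pushing a path slightly toward the barycenter shows that $\Omega\cap\mathcal P$ is too. The scaling in the previous proof maps $\Omega\cap\mathcal P$ continuously onto $\{P\in\mathcal P:T=K\}$. ∎

## B Proof of Theorem 1

It suffices to take any sequence of instances with

$$
r=K+1\to\infty,\qquad r/n\to0,\qquad h/r\to0,
$$

and to show that the conclusion holds eventually. All asymptotic estimates below are uniform over points, labellings, rows and columns.

At a feasible point, $\sum_j(1-t_j)=1$. Let $j_0$ minimize $t_j$. Then $t_j\ge1/2$ for $j\ne j_0$, and

$$
S:=\mathrm E\|p\|^2=\sum_j\pi_jt_j\ge\pi_{j_0}^2+\tfrac12(1-\pi_{j_0})\ge\tfrac25.
$$

We describe directions by $u_{ij}=\dot p_{ij}/p_{ij}$, and write

$$
\ell(u)=\dot B+\dot F/\mu=\sum_j\big(\mathrm Eu_j-\tfrac12\bar u_j-\mathrm E[p_jh_ju_j]\big).
$$

At a critical point, $\ell(u)=-\nu\dot T$.

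The *sharpening direction* is $v_{ij}=p_{ij}-\|p_i\|^2$. It satisfies $\sum_jp_{ij}v_{ij}=0$ and $|v_{ij}|\le1-p_{ij}$. Hence $|\bar v_j|\le1-t_j$, and

$$
\ell(v)=-rS+O(1+h)=-(1+o(1))rS. \tag{6}
$$

**Lemma 3** (The multiplier is large). *At every critical point, $\nu\ge(1-o(1))rS\ge r/3$, and $\nu t_j\ge r/11$ for all $j$.*

*Proof.* Two applications of Cauchy–Schwarz give

$$
\sum_j\pi_j\,\mathrm E\frac{1-p_j}{p_j}\ge\sum_j\frac{(1-\pi_j)^2}{1-t_j}\ge K^2.
$$

Along $\dot P=P-\mathbf 1\pi^\top$ we therefore have $\dot B\le-K(K-1)$. Also $\dot F/\mu=2F/\mu\le2h$ and $\dot T=2(K-1)$. It follows that $\nu>0$.

Now take the direction $v$. The entries of $P+\dot P$ lie in $(0,1]$, so convexity gives $\dot t_j\le1-t_j$. Since $|v_{ij}|\le1$, differentiation also gives $\dot t_{j_0}\le3t_{j_0}$. As $\sum_{j\ne j_0}(1-t_j)=t_{j_0}$, we obtain $\dot T\le\min\{1,4t_{j_0}\}$. Combine this with $\nu\dot T=-\ell(v)$ and (6). ∎

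**Lemma 4** (A test for one row). *Let $p$ be a row of a second-order critical point, and put $a_j=2/n+\pi_j/(2\nu p_j^2)$. Then*

$$
\sum_j\frac{z_j^2}{a_j}\le(1+o(1))\|z\|^2\qquad\text{whenever }\sum_jp_jz_j=0. \tag{7}
$$

*Proof.* Put $q_j=p_j/(n\pi_j)\le1$. Since $n\pi_j\ge t_j\ge1/2$ for $j\ne j_0$, we have $\sum_jq_j\le3$. If $u$ equals $z$ in this row, the row contributes

$$
\ell_0(z)=\frac1n\sum_j(1-p_jh_j)z_j-\frac12\sum_jq_jz_j
$$

to $\ell(u)$. In particular it contributes $O(1)$ to $\ell(v)$.

Let $u$ equal $z$ in this row and $\alpha v$ in all other rows. By (6), we can arrange $\ell(u)=0$, and hence $\dot T=0$, with $|\alpha|\le3|\ell_0(z)|/r$.

In (3), discard the data term, and keep only this row in the term containing $\nu$. Whatever the value of $\bar u_j$,

$$
\frac{\bar u_j^2}2+\frac{2\nu p_j^2}{n\pi_j}(z_j-\bar u_j)^2\ge\frac{z_j^2}{na_j}.
$$

Also $\sum_j\mathrm Eu_j^2\le\|z\|^2/n+\alpha^2r$. Therefore $Q\ge0$ implies

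$$
\sum_j\frac{z_j^2}{a_j}\le\|z\|^2+\frac{9n}r\ell_0(z)^2.
$$

By Lemma 3, $\sum_jna_jq_j^2=\sum_j\big(2q_j^2+1/(2\nu n\pi_j)\big)\le12$. Cauchy–Schwarz now gives

$$
\frac nr\ell_0(z)^2\le\frac{4(r+h^2)}{rn}\|z\|^2+\frac6r\sum_j\frac{z_j^2}{a_j}.
$$

Both coefficients are $o(1)$, which proves (7). ∎

For a surjection $\sigma$ with class fractions $w_j$, put $\omega_{ij}=(1/w_j+1/w_{\sigma(i)})^{-1}$ and define the convex set

$$
\mathcal B(\sigma,\nu)=\{P\in\mathcal P: p_{ij}\le4\omega_{ij}/\nu\ \text{ for all } j\ne\sigma(i)\}.
$$

**Lemma 5** (Every row commits). *A second-order critical point with multiplier $\nu$ lies in $\mathcal B(\sigma,\nu)$ for some surjection $\sigma$.*

*Proof.* Fix a row $p$, and let $k$ minimize $a_k$.

*Step 1: $p_k\ge1/4$.* For $j\ne k$, apply (7) to a nonzero $z$ supported on $\{j,k\}$. This gives $a_j\ge1-o(1)$, that is,

$$
2\nu p_j^2\le(1+o(1))\pi_j\qquad(j\ne k). \tag{8}
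$$

Since $1/t\le1+2(1-t)$ on $[1/2,1]$, we have $\sum_{j\ne j_0}1/t_j\le r+1$. By Cauchy–Schwarz, $\sum_j\sqrt{\pi_j}\le1+\sqrt{S(r+1)}$. Together with (8) and Lemma 3, this gives $\sum_{j\ne k}p_j\le1/\sqrt2+o(1)$.

*Step 2: $p_k=1-o(1)$.* By (8), the equation $g_j=g_k$ implies

$$
\frac3{p_j}\ge\gamma_j+\frac{2\nu p_k}{\pi_k}-\gamma_k-h\qquad(j\ne k). \tag{9}
$$

Lemma 3 gives $\gamma_j\ge r/(11\pi_j)$, so $h=o(\gamma_j)$. Let $J=\{j\ne k:\gamma_j<2\gamma_k\}$. For $j\notin J\cup\{k\}$, inequality (9) gives $p_j\le9/\gamma_j=O(\pi_j/r)$. These entries sum to $o(1)$.

For $j\in J\setminus\{j_0\}$ we have $\nu/(2\pi_j)\le\gamma_j<2\gamma_k\le4\nu/\pi_k$. Thus $\pi_j\ge\pi_k/8$, and so $\pi_k|J|\le9$. Apply (7) with $z_j=-1$ on $J$, with $z_k=\sum_{j\in J}p_j/p_k\le4$, and with zeros elsewhere. Since $a_k\le2/n+8\pi_k/\nu$,

$$
z_k^2\le2a_k(|J|+16)=O(r/n+1/\nu)=o(1).
$$

So the entries in $J$ also sum to $o(1)$.

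*Step 3: the small entries.* Define $\sigma(i)=k$. By Step 2, inequality (9) becomes

$$
3/p_{ij}\ge\gamma_j+(1-o(1))\nu/\pi_{\sigma(i)}\qquad(j\ne\sigma(i)). \tag{10}
$$

In particular $p_{ij}=O(\pi_j/r)$. Averaging column $j$ gives $\pi_j=(1-o(1))w_j+O(\pi_j/r)$. Hence $w_j>0$, $\pi_j=(1+o(1))w_j$, and $t_j=1-o(1)$. Substituting into (10) gives $3/p_{ij}\ge(1-o(1))\nu/\omega_{ij}$. ∎

**Lemma 6** (One solution per labelling). *For each surjection $\sigma$ there is exactly one pair $(P,\nu)$ such that $\nu\ge r/3$, $P\in\mathcal B(\sigma,\nu)$, and $P$ is feasible and critical with multiplier $\nu$. This $P$ is a nondegenerate local maximum, and it rounds to $\sigma$.*

*Proof.* Fix $\nu\ge r/3$ and ignore the constraint $T=K$ for now. On $\mathcal B=\mathcal B(\sigma,\nu)$, the bound $\omega_{ij}\le w_j$ gives

$$
p_{i\sigma(i)}\ge1-4/\nu,\qquad \pi_j=(1+O(1/\nu))w_j,\qquad t_j=1-O(1/\nu).
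$$

Use the entries $p_{ij}$ with $j\ne\sigma(i)$ as coordinates. By (2),

$$
n\frac{\partial L}{\partial p_{ij}}=g_{ij}-g_{i\sigma(i)}=\frac1{p_{ij}}-(1+o(1))\frac\nu{\omega_{ij}}. \tag{11}
$$

This is negative on the face $p_{ij}=4\omega_{ij}/\nu$. Moreover, $L\to-\infty$ as any $p_{ij}\to0$. So $L$ attains its maximum over $\mathcal B$ at an interior point $P(\nu)$.

We next show that $L$ is strictly concave on $\mathcal B$. Put $N_i=\sum_{j\ne\sigma(i)}u_{ij}^2$ and $N=\mathrm EN_i$. Since $\omega_{ij}\le w_j$ and $\omega_{ij}^2\le w_jw_{\sigma(i)}$,

$$
|\dot p_{ij}|\le\frac{4w_j}\nu|u_{ij}|\quad(j\ne\sigma(i)),\qquad
\dot p_{i\sigma(i)}^2\le\frac{16w_{\sigma(i)}}{\nu^2}N_i.
$$

Summing gives $\sum_j\mathrm E\dot p_j^2/\pi_j=O(N/\nu^2)$. By Cauchy–Schwarz,

$$
|\mathrm E\dot p_j|\le\frac{4w_j}\nu\Big(\mathrm E[u_{ij}^2\mathbf 1_{\sigma(i)\ne j}]^{1/2}+\mathrm E[N_i\mathbf 1_{\sigma(i)=j}]^{1/2}\Big),
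$$

so $\sum_j\bar u_j^2=O(N/\nu^2)$ as well. The three negative terms in (3) therefore total $O(N/\nu+hN/\nu^2)=o(N)$, and $Q\ge N/2$.

Thus $P(\nu)$ is the only stationary point of $L$ in $\mathcal B$. By the implicit function theorem it depends smoothly on $\nu$, and

$$
\frac d{d\nu}T(P(\nu))=\langle\nabla T,(-\nabla^2L)^{-1}\nabla T\rangle>0.
$$

By (11), $p_{ij}=(1+o(1))\omega_{ij}/\nu$ at $P(\nu)$. Consequently

$$
r-T=\sum_j\frac{\mathrm E[p_j(1-p_j)]}{\pi_j}
=(1+o(1))\,\mathrm E\sum_{j\ne\sigma(i)}\frac{p_{ij}}{\omega_{ij}}
=(1+o(1))\frac K\nu.
$$

This exceeds $1$ at $\nu=r/3$ and tends to $0$ as $\nu\to\infty$. So $T=K$ for exactly one $\nu$. That value is $(1+o(1))K$, which also proves (4).

Finally, $\sqrt nU_{ij}=p_{ij}/\sqrt{\pi_j}$ is $o(1)$ for $j\ne\sigma(i)$ and at least $1-o(1)$ for $j=\sigma(i)$. So $U$ rounds to $\sigma$. ∎

By Lemmas 3 and 5, every second-order critical point is one of the points in Lemma 6. This proves Theorem 1. ∎

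## C Proof of Theorem 2

We use the following standard fact.

**Lemma 7.** *Let $\Phi$ be a $C^1$ map on the closed ball of radius $\rho$ about $z_0$ in a finite-dimensional normed space. Let $A$ be an invertible linear map with $\|A^{-1}\|\le\Lambda$. Suppose that $\|D\Phi-A\|\le1/(2\Lambda)$ on the ball and $\|\Phi(z_0)\|\le\rho/(2\Lambda)$. Then $\Phi$ has a zero within $2\Lambda\|\Phi(z_0)\|$ of $z_0$.*

*Proof.* The map $z\mapsto z-A^{-1}\Phi(z)$ is a $\frac12$-contraction of the ball. ∎

Rescale $X$ and $\mu$ so that $\lambda=1$. Constants in this appendix depend only on $K,r,M,\varepsilon$. The bound on the expectation of $\eta^2$ holds because the mean of $n/r$ vectors of norm at most $R$, sampled without replacement, has total variance at most $rR^2/n$.

Write $m=r-1$, and let $\Pi$ be the projection of $\mathbb R^r$ onto $\mathbf 1^\perp$. For a direction $a=\dot P$, put $\|a\|_2^2=\mathrm E\|a_i\|^2$ and $\|a\|_\infty=\max_i\|a_i\|$.

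### C.1 The barrier at the initial point

At $P^\sigma$ we have $\pi_j=1/r$, $t_j=K/r$ and $c_j=\delta\bar X_j$. The function $1/p+p/(xy)$ takes the same value at $x$ and $y$. By (2), $P^\sigma$ is therefore critical for the barrier alone, with multiplier $\nu_0=1/(2rxy)$.

For a row $p$ with label $k$, let $H_k$ be the compression of $\operatorname{diag}\big(1/p_j^2-1/(xy)\big)$ to $\mathbf 1^\perp$. Its eigenvalues are

$$
\frac\delta{xy^2}\ \text{ on }\{b\perp\mathbf 1:b_k=0\},\qquad
\frac{\delta(2x-1)}{rx^2y^2}\ \text{ on }\Pi e_k. \tag{12}
$$

So $H_k\succ0$ exactly when $r\le4K-2$. In that case, permutation symmetry and a trace computation give

$$
\frac1r\sum_kH_k^{-1}=\chi I\ \text{ on }\mathbf 1^\perp,\qquad 2r\chi=\kappa. \tag{13}
$$

Let $Q_0$ be the form (3) at $(P^\sigma,\nu_0)$ without its data term. Put $z=\mathrm Ea_i$, and let $\alpha_k$ be the average of $a_{ik}$ over class $k$. Using $\mathrm E[p_ja_j]=yz_j+\delta\alpha_j/r$, we find

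$$
Q_0(a)=\mathrm E[a_i^\top H_{\sigma(i)}a_i]+\frac{2\delta\langle\alpha,z\rangle+D\|z\|^2}{xy}, \tag{14}
$$

where $D=2ry-K-r^2xy/2=\frac12\big(1-(m+3)\delta-m\delta^2\big)$.

Decompose $a=a^\parallel+a^\perp$, where $a^\parallel$ is constant on each class and $a^\perp$ has mean zero on each class. Then

$$
Q_0(a)=Q_0(a^\parallel)+Q_0(a^\perp),\qquad Q_0(a^\perp)=\mathrm E[(a_i^\perp)^\top H_{\sigma(i)}a_i^\perp].
$$

**Lemma 8.** *If $r\le4K-2$, then $Q_0(a)\ge c\|a\|_2^2$. In particular, $U^\sigma$ is an analytic center.*

*Proof.* By (12), it suffices to treat class-constant directions $a_i=b_{\sigma(i)}$. On these, $Q_0$ does not depend on $n$, so strict positivity is enough. If $z=0$, it follows from (14).

Otherwise write $b_k=\frac rm\alpha_k\Pi e_k+b_k'$, where $b_k'$ has zero sum and zero $k$-th entry. Put

$$
\zeta=\frac mr\sum_kb_k'=mz-\Pi\alpha.
$$

Then $\|\zeta\|^2\le m\sum_k\|b_k'\|^2$. By (12) and (14),

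$$
xy\,Q_0(a)\ge\frac{\delta\|\zeta\|^2}{m(1-\delta)}-2\delta\langle\zeta,z\rangle+(2m\delta+D)\|z\|^2.
$$

The minimum of the right side over $\zeta$ is $\frac12\big(1+(m-3)\delta+m\delta^2\big)\|z\|^2$. This is positive because $m\ge2$ and $\delta<1$. ∎

If $r\ge4K-1$ and $n\ge2r$, then (12) gives a direction $a^\perp$ with $Q_0<0$. It has $\dot T=0$, so $U^\sigma$ is not an analytic center.

### C.2 Above the threshold

Let $\mu\ge(1+\varepsilon)\kappa$. At $(P^\sigma,\nu_0)$, the class means of the data are $O(\eta)$, so

$$
Q(a)=Q_0(a)-\frac{2r}\mu\big\|\mathrm E[a_i^\perp X_i^\top]\big\|_F^2+O(\eta)\|a\|_2^2.
$$

Let $W\in\mathbb R^{r\times d}$ have columns in $\mathbf 1^\perp$ and $\|W\|_F=1$. Cauchy–Schwarz, the bound $\Sigma_k\preceq(1+\eta)I$, and (13) give

$$
\big(\mathrm E\langle a_i^\perp,WX_i\rangle\big)^2
\le Q_0(a^\perp)\cdot\frac1r\sum_k\operatorname{tr}(H_k^{-1}W\Sigma_kW^\top)
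\le(1+\eta)\chi\,Q_0(a^\perp).
$$

Take the supremum over $W$ and use Lemma 8. For small $\eta$,

$$
Q(a)\ge\Big(1-\frac{1+\eta}{1+\varepsilon}\Big)Q_0(a)-O(\eta)\|a\|_2^2\ge c\|a\|_2^2. \tag{15}
$$

We now solve $\Phi(P,\nu):=\big((\Pi g_i)_i,\ T-K\big)=0$, using the norm $\|\cdot\|_\infty$. Each component of $\Phi$ is a smooth function of $\nu$, of one row $(p_i,X_i)$, and of the averages $\mathrm Ep_j$, $\mathrm Ep_j^2$, $\mathrm E[p_jX]$. Hence its first two derivatives are bounded on a ball of constant radius, uniformly in $n$ and $d$. Also $\Phi(P^\sigma,\nu_0)=O(\eta)$.

The derivative at $(P^\sigma,\nu_0)$ is

$$
(a,\dot\nu)\mapsto\big(-\mathcal Qa+\dot\nu f,\ \mathrm E\langle f_i,a_i\rangle\big),
$$

where $\mathcal Q$ is the self-adjoint operator of $Q$ and $f_i=2r\Pi p_i^\sigma$. By (3),

$$
(\mathcal Qa)_i=H_{\sigma(i)}a_i+(\mathcal Ra)_i.
$$

Here $\mathcal Ra$ depends on $a$ only through averages against bounded functions, so $\|\mathcal Ra\|_\infty\le C\|a\|_2$.

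If $\mathcal Qa=e$, then (15) gives $\|a\|_2\le C\|e\|_\infty$. The identity $a_i=H_{\sigma(i)}^{-1}(e-\mathcal Ra)_i$ upgrades this to $\|a\|_\infty\le C\|e\|_\infty$. The Schur complement $\mathrm E\langle f_i,(\mathcal Q^{-1}f)_i\rangle$ is at least $\|f\|_2^2/\|\mathcal Q\|_{2\to2}\ge c$. So $D\Phi$ has a uniformly bounded inverse.

Lemma 7 gives a zero $(P,\nu)$ within $O(\eta)$ of $(P^\sigma,\nu_0)$. There, $Q$ has changed by $O(\eta)\|a\|_2^2$, so it is still positive definite. The point rounds to $\sigma$, and it satisfies $\|U-U^\sigma\|_F=O(\eta)$ and $c_j=O(\eta)$. This proves part 1.

### C.3 Below the threshold

Suppose part 2 fails. Then there is a sequence of instances with $\eta\to0$ and second-order critical points with $\|U-U^\sigma\|_F\to0$.

Since $\sqrt{\pi_j}=(U^\top\mathbf 1)_j/\sqrt n$, we have $\pi_j\to1/r$ and $\|P-P^\sigma\|_2\to0$. Hence $t_j\to K/r$ and $c_j\to0$. By Markov's inequality, $p_i-p_i^\sigma\to0$ uniformly on a set $I$ containing a fraction $1-o(1)$ of the rows.

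In a row of $I$, the equation $\mu(g_{i\sigma(i)}-g_{ij})=0$ reads

$$
\mu\big(1/x-1/y+o(1)\big)+\mu\nu\big(2r\delta+o(1)\big)=o(1).
$$

Thus $\mu\nu=\mu\nu_0+o(1+\mu)$.

Let $\xi_i$ be the coordinate of $X_i$ along a top unit eigenvector of $\Sigma$. It is bounded, and on each class it has mean $o(1)$ and second moment $1+o(1)$. For fixed $b_1,\dots,b_r\perp\mathbf 1$, set $a_i=\xi_ib_{\sigma(i)}$ on $I$, and $a_i=0$ elsewhere. This direction has $\dot T=o(1)$.

The direction equal to $\Pi p_i^\sigma$ on $I$ and zero elsewhere has $\dot T\to2(K-1)$. Adding an $o(1)$ multiple of it makes $a$ tangent. Then (3) and (14) give

$$
0\le\mu Q(a)\le\frac\mu r\sum_kb_k^\top H_kb_k-2r\Big\|\frac1r\sum_kb_k\Big\|^2+o(1+\mu).
$$

If $r\le4K-2$, take $b_k=H_k^{-1}b$ for a unit vector $b\perp\mathbf 1$. By (13), the right side is $\chi(\mu-\kappa)+o(1)$, which is eventually negative.

If $r\ge4K-1$, take $b_1=\Pi e_1$ and all other $b_k=0$. By (12), the right side is at most $-(c-o(1))(1+\mu)$.

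Both cases give a contradiction. ∎

## D Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Constants depend only on $K$ and $r$. Put

$$
\epsilon=s/n,\qquad\theta=\epsilon(1+h),\qquad t=\frac{K-1}{r-1}\in[\tfrac12,1).
$$

By hypothesis $\theta\le2c$, so we may assume that $\theta$ is small. We call class $r$ the large class.

*Step 1: the limiting equations.* Write $p_{ij}=\epsilon b_{ij}$ for $j\ne\sigma(i)$. For $j<r$, let $\bar b_j$ be the average of $b_{ij}$ over the large class, and put $\tau_j=1/(1+\bar b_j)$. Put $\tau_r=0$.

When $\nu$ and all $b_{ij}$ range over a fixed compact subset of $(0,\infty)$,

$$
\epsilon/\pi_j=\tau_j+O(\epsilon)\ \ (j\le r),\qquad t_j=\tau_j+O(\epsilon)\ \ (j<r),\qquad t_r=1+O(\epsilon).
$$

These errors hold in $C^1$ for the maximum norm. Since $\dot c_j=\mathrm E[\dot p_j(X-c_j)]/\pi_j$, we also have $\epsilon h_{ij}=O(\theta)$ in $C^1$.

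With $k=\sigma(i)$, the equations $\epsilon(g_{ij}-g_{ik})=0$ and $T=K$ are therefore an $O(\theta)$ perturbation, in $C^1$, of

$$
\frac1{b_{ij}}-\tau_j\big(\nu\tau_j+\tfrac12\big)-\tau_k\big(2\nu-\nu\tau_k-\tfrac12\big)=0,\qquad\sum_{j<r}\tau_j=K-1. \tag{16}
$$

*Step 2: a nondegenerate solution.* Let $\psi(\tau)=\frac1{1-\tau}+\frac1{2\tau}$. For $j<r$ we have the identity

$$
1/\bar b_j-\tau_j\big(\nu\tau_j+\tfrac12\big)=\tau_j^2\big(\psi(\tau_j)-\nu\big).
$$

Hence (16) has a solution with $\tau_j=t$ for $j<r$, with $\nu=\psi(t)>2$, and with $b_{ij}=(1-t)/t$ on the large class. The other $b_{ij}$ are positive constants determined by (16).

Consider the linearization at this solution, with an arbitrary right-hand side. Averaging over the large class prescribes $t^2(\psi'(t)\dot\tau_j-\dot\nu)$ for each $j<r$. The last equation prescribes $\sum_j\dot\tau_j$. Since $\psi'(t)>0$ for $t\ge1/2$, these determine $\dot\tau$ and $\dot\nu$. Each individual equation then determines $\dot b_{ij}$.

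The linearization is a square system, so it is invertible, and its inverse is bounded in the maximum norm uniformly in $n$. Lemma 7 gives a feasible critical point within $O(\theta)$ of this solution.

*Step 3: local maximality.* Let $N=\mathrm E\sum_{j\ne\sigma(i)}u_{ij}^2$. Then $\mathrm E\|\dot p\|^2=O(\epsilon^2N)$. Hence $\mathrm E\dot p_j^2/\pi_j=O(\epsilon N)$ for all $j$, and $\bar u_r=O(\epsilon\sqrt N)$.

The small classes contain a fraction $O(\epsilon)$ of the rows. By Cauchy–Schwarz, for $j<r$,

$$
\bar u_j=(1-t)\,\mathrm E[u_{ij}\mathbf 1_{\sigma(i)=r}]+O(\sqrt{\theta N}).
$$

Therefore $\sum_j\bar u_j^2\le\big((1-t)^2+O(\sqrt\theta)\big)N$.

In (3), the term containing $\nu$ equals $2\nu\sum_jt_j\bar u_j^2+O(\sqrt\epsilon N)$, and the data term is $O(\theta N)$. Also

$$
(1-t)^2\big(\tfrac12+2t\psi(t)\big)=\tfrac12(1-t)(3+t)\le\tfrac78.
$$

It follows that $Q\ge\big(\frac18-O(\sqrt\theta)\big)N$, so the point is a nondegenerate local maximum.

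*Step 4: rounding and value.* We have $\sqrt nU_{ij}=O(\sqrt\epsilon)$ for $j\ne\sigma(i)$, while $\sqrt nU_{i\sigma(i)}\ge1-O(\epsilon)$. So $U$ rounds to $\sigma$. Since $\pi_j=O(\epsilon)$ for $j<r$ and $\sum_j\pi_jc_j=0$, we get $F=O(\epsilon\Delta^2)$. ∎

**Proof of Corollary 1.** With probability tending to one, $\lambda\le\Delta^2=O(\log n)$. Apply Theorem 3 with $s=\lfloor c'n/\log n\rfloor$ for a small $c'>0$. This gives at least $\binom ns\ge2^s$ distinct local maxima with $F=O(1)$.

Some $\vartheta_k$ differs from the average of the $\vartheta_j$. Fix a balanced $\sigma$ whose first class lies inside that component. With probability tending to one,

$$
F(P^\sigma)\ge\delta^2\|\bar X_1\|^2/r\ge c''\log n,
$$

while $B(P^\sigma)$ is a constant. By Jensen's inequality, $B\le0$ everywhere. So every global maximum has $F\ge c''\log n-O(1)$.

Finally, $F=\|X^\top U\|_F^2/n$ is $2\sqrt K\lambda$-Lipschitz on $\mathcal M_+$ in the Frobenius norm. The distance between any of these local maxima and any global maximum is therefore bounded below by a constant. ∎
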